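# Optimal Regret for Learning to Admit in an M/M/k/k+N Queue Observed Only at Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dispatcher controls admission to an $M/M/k/k+N$ queue with unknown service rate and sees the queue only when a job arrives. Adler, Moharrami and Subramanian studied how to learn the better of two rules, *admit if room* and *never admit*. They left open a logarithmic lower bound and the problem of learning the optimal threshold. We settle both for every $k$ and $N$. Above a critical service rate, our policy has bounded regret. Below it, the regret after $n$ arrivals is at most $\Gamma\log n+O(1)$ for an explicit $\Gamma$, and no consistent policy has a smaller leading constant. These results hold for their decision regret. They also hold for the loss of reward against the best of all policies, with both rates unknown and with $N=\infty$ allowed. The constant can depend on the waiting room, because queueing recovers information that is lost by not observing departures. Our finite-time bounds have the optimal order near the critical rate.

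## 1. Introduction

Call centers, hospital wards and computing clusters must decide which jobs to accept, often without knowing how fast they work. Their records may consist only of the occupancy seen by each arrival. A dispatcher then has to infer the service rate from these snapshots, and it learns nothing about that rate while the system stays empty.

Adler, Moharrami and Subramanian (2022), henceforth AMS, formulated this problem for the $M/M/k/k+N$ queue. A served job earns $R$ and costs $c$ per unit of time in the system. Their benchmark admits whenever there is room if the service rate $\mu$ exceeds a critical value $\mu^*$, and admits nobody otherwise. Using maximum likelihood with forced exploration, they obtain bounded regret for $\mu>\mu^*$ and polylogarithmic regret for $\mu<\mu^*$. In the second regime they also state an $O(\log n)$ bound and conjecture a matching lower bound. For $N>0$ their benchmark is generally suboptimal, and they leave the optimal threshold to future work.

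We replace forced exploration by a likelihood-ratio test, and we let the dispatcher learn how long a queue to build while it explores. Write $\Delta=|\mu/\mu^*-1|$. The contributions are as follows.

**1. Asymptotic optimality with the exact constant.** The regret of our policy is bounded for $\mu>\mu^*$. For $\mu<\mu^*$ it is at most $\Gamma\log n+O(1)$, where $\Gamma$ is the minimum of $k+N$ explicit ratios. This constant cannot be improved (Theorems 1 and 2).

**2. Learning the optimal threshold.** The same conclusions hold for the loss of reward against the best policy that knows both rates. No uniqueness of the optimal threshold is assumed, and the waiting room may be unbounded (Theorem 5).

**3. The value of the waiting room.** Suppose the system is overloaded. As $N\to\infty$, the constant for decision regret approaches the one obtained with exactly observed service times. That limit is strictly smaller than the constant for exploration without queueing (Proposition 1).

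**4. Finite-time performance.** The decision regret is $O(\Delta^{-2})$ above $\mu^*$ and $O(\Delta^{-2}\log(e+n\Delta^2))$ below it. The reward regret is $O(\sqrt n)$. These bounds are uniform on compact parameter sets, and the last two have matching lower bounds (Theorems 3 and 4).

**Remark 1.** The $O(\log n)$ statement in AMS concerns a policy that, after $j$ admissions, admits into an empty system with probability at least $1/f(j)$, where $\log f(j)=o(j)$. For any fixed $L$, such a policy makes its $\lceil L\log n\rceil$-th admission after $n^{o(1)}$ arrivals in expectation. Its regret below $\mu^*$ therefore grows faster than $\log n$. We do not rely on that statement.

### 1.1. Related Work

**Adaptive control.** Likelihood-based control of Markov chains goes back to Mandl (1974). Our constant has the form of the information bounds of Agrawal et al. (1989) and Graves and Lai (1997). Those theories concern the coefficient of $\log n$. We also need bounded regret in one regime and uniform estimates near its boundary.

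**Queueing systems.** Naor (1969) and Knudsen (1972) established the optimality of thresholds when the rates are known. Besides AMS, two learning results are closest to ours.

Singh, Shekhar and Subramanian (2026) study the arrival-sampled model with $N=0$ and both rates unknown, and prove an instance-dependent logarithmic lower bound. We claim no novelty for leading-order asymptotics at $N=0$. In that case all admitted jobs are equally costly and equally informative, so no threshold has to be chosen.

Cohen, Subramanian and Zhang (2024) learn Naor's threshold in a continuously observed $M/M/1$ queue. Their regret is $O(1)$ when all optimal thresholds are positive and $O(\log^{1+\epsilon}n)$ otherwise, and they indicate refinements of the latter. Theorem 5 covers any number of servers, uses only arrival observations, and gives the exact constant for that information.

**Reinforcement learning and bandits.** Weber et al. (2024) treat several job classes with a known service rate. Boone and Maillard (2025) and Boone (2025) determine first-order regret for finite communicating Markov decision processes with observed rewards. Here rewards are unobserved, and one service rate governs all transitions.

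We borrow several ideas:

- the change of measure of Lai and Robbins (1985), with a moving alternative as in Garivier et al. (2019);
- boundaries that depend on $n\Delta^2$ (Lai 1987);
- mixtures of likelihood ratios (Robbins 1970);
- the decomposition of regret into Bellman gaps (Burnetas and Katehakis 1997);
- a bound on overshoot in the spirit of Lorden (1970).

Bounded regret in bandits with side information was studied by Bubeck et al. (2013) and Lattimore and Munos (2014).

### 1.2. Organization

Section 2 defines the model and the two regrets. Section 3 presents and analyzes the policy for a finite waiting room, and Section 4 treats an unbounded one. Section 5 lists open questions. The appendix contains three supporting proofs.

## 2. Problem Formulation

Jobs arrive in a Poisson stream of rate $\lambda$. They are served in order of arrival by $k$ exponential servers of rate $\mu$. The capacity $B=k+N$ is finite until Section 4. Put $\theta=(\lambda,\mu)$ and $a_y=\min(y,k)$.

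Arrival $i\ge0$ finds $X_i$ jobs, with $X_0=0$. The decision is $A_i\in\{0,1\}$, and $A_i=0$ if $X_i=B$. Let $Z_i=X_i+A_i$, and let $T_{i+1}$ be the time to the next arrival. A policy chooses $A_i$, possibly at random, from the history
$$\mathcal H_i=(T_1,\dots,T_i,\;X_0,\dots,X_i,\;A_0,\dots,A_{i-1}).$$
A job admitted in state $y$ has mean sojourn time $\sigma(y)/\mu$ and mean net reward $r(y)$, where
$$\sigma(y)=\max\{1,(y+1)/k\},\qquad r(y)=R-c\,\sigma(y)/\mu .$$

The threshold-$K$ policy admits exactly when $X_i<K$. For a function $\varphi$, define
$$w_0=1,\quad w_y=\frac{\lambda\, w_{y-1}}{\mu a_y},\qquad L_K=\sum_{y=0}^{K}w_y,\qquad \langle\varphi\rangle_K=\sum_{y=0}^{K-1}w_y\varphi(y).\tag{1}$$
For $K\ge1$, a *$K$-cycle* starts with an admission to the empty system and follows threshold $K$. It ends when an arrival next finds the system empty. That arrival is not counted in the cycle.

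By PASTA, the stationary law of $X_i$ under threshold $K$ is proportional to $(w_y)_{y\le K}$. A $K$-cycle thus contains on average $w_y$ arrivals that find $y$ jobs. The long-run average of $A_i\varphi(X_i)$ is $\langle\varphi\rangle_K/L_K$, also for $K=0$. Since
$$\langle1\rangle_K=\frac\mu\lambda\sum_{y=0}^K w_ya_y\tag{2}$$
and $a_y$ is nondecreasing, the admission rate $\langle1\rangle_K/L_K$ is nondecreasing in $K$.

**Definition 1.**

(a) *Decision regret* (AMS). Let $\mu^*$ be the rate at which threshold $B$ has zero average reward. AMS show that it is unique, with positive reward above it and negative reward below it. It equals $c/R$ when $N=0$. Let $\pi^*$ be threshold $B$ if $\mu>\mu^*$, and threshold $0$ if $\mu<\mu^*$. Then
$$\mathcal R^{\rm d}_n=\Big|\mathbb E\sum_{i<n}(A_i-A_i^{\pi^*})\Big|.$$

(b) *Reward regret.* Let $\mu^*=c/R$. With the supremum taken over all policies, which may depend on $\theta$ and $n$,
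$$\mathcal R^{\rm r}_n=\sup_\pi\mathbb E^\pi\sum_{i<n}A_ir(X_i)-\mathbb E\sum_{i<n}A_ir(X_i).$$

We write $\mathcal R_n$ for either regret, with its own $\mu^*$. The dispatcher knows $\mu^*$. For decision regret with $N>0$ this requires $\lambda$, which is then known and fixed, as in AMS. In every other case both rates are unknown.

Throughout, $C$ is a constant that may change from line to line. It depends only on $k,N,R,c,\mu^*$ and a compact set $\Theta\subset(0,\infty)^2$ containing the parameters under discussion. Constants in $O(\cdot)$ may depend on $\theta$.

Put $\omega=1$ for decision regret and $\omega=-r$ for reward regret. If $\mu<\mu^*$, then $\omega(y)\ge\omega(0)>0$ and
$$\mathcal R_n=\mathbb E\sum_{i<n}A_i\omega(X_i),\qquad \sigma(y)\le C\,\frac{\omega(y)}{\omega(0)}.\tag{3}$$
For reward regret the last inequality holds with $C=1$.

An *idle rejection* is the rejection of an arrival that finds the system empty. Let $W_n$ count the idle rejections among arrivals $0,\dots,n-1$.

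Finally, let $Pf(z)=\mathbb E[f(X_{i+1})\mid Z_i=z]$. Conditioning on the first event shows that $Pf$ is determined by
$$Pf(0)=f(0),\qquad(\lambda+\mu a_z)Pf(z)=\lambda f(z)+\mu a_z\,Pf(z-1).\tag{4}$$

## 3. Multi-server Queueing Model with a Finite Waiting Room

### 3.1. Proposed Likelihood-based Dispatching Policy

#### 3.1.1. Likelihood and Information

Let $q(z,y;s)$ be the probability that a pure death process with rates $(a_x)$ moves from $z$ to $y$ in time $s$. Up to terms that do not involve the service rate, the log-likelihood of a rate $\nu$ is
$$\ell_n(\nu)=\sum_{i<n}\log q(Z_i,X_{i+1};\nu T_{i+1}).$$
The concavity in the next lemma is also used by AMS. We give a short proof.

**Lemma 1.** *For $0\le y\le z$, the function $s\mapsto\log q(z,y;s)$ is concave on $(0,\infty)$, and $s\mapsto e^{ks}q(z,y;s)$ is nondecreasing.*

*Proof.* If $y\ge1$, then $a_yq(z,y;\cdot)$ is the density of a sum of independent exponentials with rates $a_z,\dots,a_y$. If $y=0<z$, then $q(z,0;\cdot)$ is the convolution of such a density with $\mathbf 1_{[0,\infty)}$. Convolutions of log-concave functions are log-concave (Prékopa 1973). Also $q(0,0;\cdot)=1$. Uniformization at rate $k$ expresses $e^{ks}q$ as a power series with nonnegative coefficients. ∎

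For an alternative rate $\nu\ne\mu$, define
$$\begin{aligned}
d_\nu(z)&=\int_0^\infty\lambda e^{-\lambda t}\,\mathrm{KL}\big(q(z,\cdot;\mu t)\,\|\,q(z,\cdot;\nu t)\big)\,dt,\\
u_\nu(y)&=\Big(1+\frac{\lambda}{\mu a_{y+1}}\Big)d_\nu(y+1)-d_\nu(y),\\
\kappa_\nu&=\nu/\mu-1-\log(\nu/\mu).
\end{aligned}\tag{5}$$
Here $d_\nu(z)$ is the information in one inter-arrival interval, and $\kappa_\nu$ is the information in one exactly observed service time. The next lemma, proved in Appendix A.1, shows that $u_\nu(y)$ is the information gained by admitting a job in state $y$.

**Lemma 2.**

(a) *The function $d_\nu(z)$ is continuous in $(\lambda,\mu,\nu)$, convex in $\nu$, and at most $k\mu\kappa_\nu/\lambda$.*

(b) *Under any policy,*
$$\mathbb E\sum_{i<n}d_\nu(Z_i)\le\min\Big\{\mathbb E\sum_{i<n}A_iu_\nu(X_i),\ \ \kappa_\nu\,\mathbb E\sum_{i<n}A_i\Big\}.$$

(c) *The expected sum of $d_\nu(Z_i)$ over a $K$-cycle is $\langle u_\nu\rangle_K$. With $C$ independent of $N$,*
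$$(\nu-\mu)^2/C\le d_\nu(1)\le\langle u_\nu\rangle_K\le\kappa_\nu\langle1\rangle_K,\qquad u_\nu(y)\le Cu_\nu(0).$$

For $\mu<\mu^*\le\nu$, the least regret per unit of information is
$$\Gamma_\nu(\theta)=\min_{1\le K\le B}\frac{\langle\omega\rangle_K}{\langle u_\nu\rangle_K}.\tag{6}$$
We omit the subscript $\nu$ when $\nu=\mu^*$. This defines the constant $\Gamma=\Gamma(\theta)$ of the introduction. With $\mathrm{kl}$ the Bernoulli divergence,
$$u(0)=\Big(1+\frac\lambda\mu\Big)\int_0^\infty\lambda e^{-\lambda t}\,\mathrm{kl}(e^{-\mu t},e^{-\mu^*t})\,dt .$$

**Proposition 1.** *Let $\mu<\mu^*$.*

(a) *We have $u(0)<\kappa$ and $\omega(0)/\kappa\le\Gamma\le\omega(0)/u(0)$. Every $K\le k$ gives the ratio $\omega(0)/u(0)$ in (6).*

(b) *For reward regret, if $\Delta\le1/C$, the minimizers in (6) are $1,\dots,k$. Hence $\Gamma=(c/\mu-R)/u(0)$.*

(c) *For decision regret, fix $\lambda\ge k\mu$ and let $N\to\infty$. Then $\mu^*$ tends to a finite limit larger than $\mu$, and $\Gamma\kappa\to1$.*

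The proof is in Appendix A.3. Part (c) reflects a simple fact. While all servers stay busy, the number of departures is a sufficient statistic, so their unobserved epochs carry no further information.

#### 3.1.2. The Learning Algorithm

The policy decides when to start a cycle and which threshold to use in it.

*When to start.* For $0\le\delta<1$, let
$$S_i(\delta)=\ell_i((1-\delta)\mu^*)-\ell_i(\mu^*).$$
This function is concave in $\delta$ and vanishes at $0$. Define
$$G_i=\sup\Big\{e^{S_i(\delta)}\Big(1+\frac1{\delta^2S_i(\delta)}\Big):\ 0<\delta<1,\ S_i(\delta)>2\Big\},\qquad\sup\emptyset=0.\tag{7}$$
The first summand is a likelihood ratio against $\mu^*$. The second gives extra weight to rates close to $\mu^*$.

*Which threshold.* Define a set of thresholds $\mathcal K(\theta)$ as follows.

- If $\mu<\mu^*$, it is the set of minimizers in (6) with $\nu=\mu^*$.
- If $\mu\ge\mu^*$, it is $\{B\}$ for decision regret. For reward regret it is the set of maximizers of $\langle r\rangle_K/L_K$ over $1\le K\le B$.

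Let $T'_j$ be the first inter-arrival time of cycle $j$, and let $\xi_j$ indicate that the first job leaves during that interval. Estimate $\theta$ by $\hat\theta_m=(\hat\lambda_m,\hat\mu_m)$, where
$$\hat\lambda_m=\frac m{\sum_{j\le m}T_j'},\qquad\hat\mu_m=\hat\lambda_m\,\frac{1+\sum_{j\le m}\xi_j}{1+\sum_{j\le m}(1-\xi_j)}.\tag{8}$$

> **Algorithm 1.** At arrival $i$:
>
> 1. If $X_i=0$ and $G_i>i$, reject.
> 2. If $X_i=0$ and $G_i\le i$, admit and start a new cycle. If it is cycle $m$, its threshold is $K_m=\min\mathcal K(\hat\theta_{m-1})$, with $K_1=1$.
> 3. If $X_i>0$, admit exactly when $X_i$ is below the current threshold.

Lemma 1 gives $S_i(\delta)\le k\mu^*\delta\sum_{j\le i}T_j$, so $G_i$ is finite. Idle rejections leave $G_i$ unchanged. There are therefore infinitely many cycles almost surely. Let $M_n\le n$ be the number started by arrivals $0,\dots,n-1$.

### 3.2. Analysis

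We first solve the optimality inequality of the admission problem explicitly. In this section the lemma is used with $K_0=B$. The general form is needed in Section 4.

**Lemma 3.** *Let $1\le K_0\le B$ be finite, and suppose $\varphi(y)\le0$ for $K_0\le y<B$. Put $g=\max_{0\le K\le K_0}\langle\varphi\rangle_K/L_K$. There are functions $\psi\ge0$ and $h$, with $\psi(0,0)=g$ and $\sup|h|\le C\max_{y<K_0}|\varphi(y)|$, such that under every policy*
$$\mathbb E\sum_{i<n}A_i\varphi(X_i)=ng-\mathbb E\sum_{i<n}\psi(X_i,A_i)-\mathbb E\,h(X_n).\tag{9}$$
*The expected sum of $\psi$ over a $K$-cycle is $gL_K-\langle\varphi\rangle_K$.*

*Proof.* For $y\le K_0$, let $\varepsilon_y=(gL_y-\langle\varphi\rangle_y)/w_y\ge0$. Set $H(0)=0$ and
$$H(y+1)=H(y)-\varphi(y)+\varepsilon_y\quad(y<K_0),\qquad h(y)=H(y)-g+\varepsilon_y\quad(y\le K_0).$$
For $y>K_0$, set $H(y)=h(y)=H(K_0)$. Then $h(0)=0$, and $h$ satisfies the stated bound.

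We check that $Ph=H$. For $1\le z\le K_0$, recursion (4) reduces to
$$w_z(g-\varepsilon_z)=w_{z-1}(\varphi(z-1)-\varepsilon_{z-1}),$$
and both sides equal $\langle\varphi\rangle_z-gL_{z-1}$. For $z>K_0$ the recursion is immediate.

For feasible $(y,a)$, define $\psi(y,a)=g-a\varphi(y)-H(y+a)+h(y)$. It equals $(1-a)\varepsilon_y$ for $y<K_0$, equals $\varepsilon_y-a\varphi(y)$ for $y=K_0$, and equals $g-a\varphi(y)$ for $y>K_0$. All three expressions are nonnegative, and $\varepsilon_0=g$. Summing the definition of $\psi$ over $n$ arrivals, or over a cycle, and taking expectations proves the two identities. ∎

Apply the lemma to $\varphi^*=r$ for reward regret, and to $\varphi^*=1$ for decision regret with $\mu>\mu^*$. From now on $g$ denotes the resulting gain.

A maximizing threshold incurs no $\psi$. By (2), threshold $B$ is a maximizer when $\varphi^*=1$. In both cases, then, the benchmark is within $C$ of $ng$, and $\mathcal R_n$ is within $C$ of $\mathbb E\sum_{i<n}\psi(X_i,A_i)$. Every policy therefore satisfies
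$$g\,\mathbb EW_n\le\mathcal R_n+C,\qquad\text{where } g\ge\varphi^*(0)/L_1.\tag{10}$$
For Algorithm 1, completing the last cycle gives
$$\mathcal R_n\le C+g\,\mathbb EW_n+\mathbb E\sum_{m\le M_n}\big(gL_{K_m}-\langle\varphi^*\rangle_{K_m}\big).\tag{11}$$
Here and below we condition on the history at the start of cycle $m$. That history determines $K_m$ and the event $\{m\le M_n\}$.

#### 3.2.1. Asymptotic Optimality

The next three lemmas concern Algorithm 1. The first is proved in Appendix A.2.

**Lemma 4.** *For $0<x\le1$, $\ \mathbb P(|\hat\theta_m-\theta|>x)\le Ce^{-mx^2/C}$.*

**Lemma 5.** *If $\mu>\mu^*$, then $\mathbb EW_n\le10/\Delta^2$ for all $n$.*

*Proof.* We have $G_0=0$, and an idle rejection at $i\ge1$ requires $G_i>i$. Thus $W_n\le\sup_iG_i$.

We first bound $G_i$ by an integral. Suppose $S_i(\delta_0)=s>2$. By concavity, $S_i(\delta)\ge s\delta/\delta_0\ge s-1$ on $[\delta_0(1-1/s),\delta_0]$. This interval has length $\delta_0/s$, and $2(s-1)\ge s$. Integrating over it shows that
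$$G_i\le\int_0^1\mathbf 1\{S_i(\delta)>1\}\,e^{S_i(\delta)+1}\Big(\frac1{\delta^3}+\frac{2S_i(\delta)}\delta\Big)d\delta .$$

Fix $\delta$, and put $\nu=(1-\delta)\mu^*$ and $b=\Delta/\delta$. Since $\mu^*=(b\nu+\mu)/(1+b)$, concavity gives
$$(1+b)S_i(\delta)\le\ell_i(\nu)-\ell_i(\mu).$$
The exponential of the right side is a nonnegative martingale starting at one. By Ville's maximal inequality, $\bar S=\sup_iS_i(\delta)$ satisfies $\mathbb P(\bar S>x)\le e^{-(1+b)x}$. Comparison with an exponential variable of rate $1+b$ yields
$$\mathbb E[e^{\bar S};\bar S>1]\le\frac{1+b}b\,e^{-b},\qquad\mathbb E[\bar Se^{\bar S};\bar S>1]\le\frac{(1+b)^2}{b^2}\,e^{-b}.$$
Now integrate over $\delta$ and change the variable to $b$. Using $(1+b)^2e^{-b}\le4/e$, we get
$$\mathbb E\sup_iG_i\le e\int_\Delta^\infty\Big(\frac{(1+b)e^{-b}}{\Delta^2}+\frac{2(1+b)^2e^{-b}}{b^3}\Big)db\le\frac{2e+4}{\Delta^2}.\qquad∎$$

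**Lemma 6.** *Let $\mu<\mu^*$ and $s_n=\max\{2,\ \min(\log n,\ 2\log(n\Delta^2))\}$. Then*
$$\mathbb E\sum_{m\le M_n}\langle u\rangle_{K_m}\le s_n+C,\qquad\mathbb EM_n\le\frac{C\log(e+n\Delta^2)}{\Delta^2}.$$

*Proof.* Write $M=M_n$. Let $\zeta_m$ be the increment of $S_i(\Delta)=\ell_i(\mu)-\ell_i(\mu^*)$ over cycle $m$, and let $Y_m=\zeta_1+\dots+\zeta_m$.

Each one-step increment has conditional mean $d(Z_i)$. Its negative part has conditional mean at most one, by $\log x\le x$. Hence $\zeta_m$ is integrable, and Lemma 2(c) gives its conditional mean as
$$\langle u\rangle_{K_m}\ge d(1)\ge\Delta^2/C.$$
The first expectation in the lemma therefore equals $\mathbb EY_M$.

For $m\le M$, cycle $m$ starts at an arrival $i<n$ with $G_i\le i$ and $S_i(\Delta)=Y_{m-1}$. If $Y_{m-1}>2$, then (7) gives
$$e^{Y_{m-1}}\le n,\qquad e^{Y_{m-1}/2}\le e^{Y_{m-1}}/Y_{m-1}\le n\Delta^2.$$
Thus $Y_{m-1}\le s_n$ for all $m\le M$. It remains to bound the mean of the overshoot $J=(Y_M-s_n)^+$, which is finite because $M\le n$.

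Let $\tau_m$ be the duration of cycle $m$. By Lemma 1, $\zeta_m\le k\mu^*\Delta\,\tau_m$. From any moment of a $K$-cycle, the cycle ends within $K+1$ time units if no job arrives for $K$ units, all jobs leave in that time, and a job arrives in the next unit. So its duration $\tau$ satisfies
$$\mathbb P(\tau>j(K+1))\le(1-p^K)^j,\qquad p=e^{-\lambda}(1-e^{-\lambda})(1-e^{-\mu}).\tag{12}$$
As $K\le B$, there is $\gamma>0$, depending only on the data that determine $C$, with $\mathbb Ee^{\gamma k\mu^*\tau}\le C$. Set
$$V=\mathbb E\sum_{m\le M}e^{\gamma(Y_{m-1}-s_n)}.$$
For $x\ge0$, since $\Delta<1$,
$$\big((\zeta_m-x)^+\big)^2\le\Delta^2\big((k\mu^*\tau_m-x)^+\big)^2\le2\gamma^{-2}\Delta^2e^{\gamma(k\mu^*\tau_m-x)}.$$
Taking $x=s_n-Y_{m-1}$ and summing over $m\le M$ gives
$$\mathbb EJ^2\le C\Delta^2V.\tag{13}$$

Next let $F(x)=e^{\gamma x}$ for $x\le0$ and $F(x)=1+\gamma x$ for $x>0$. This function is convex, so for $m\le M$,
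$$F(Y_m-s_n)-F(Y_{m-1}-s_n)\ge\gamma e^{\gamma(Y_{m-1}-s_n)}\zeta_m.$$
Summing and taking expectations gives $1+\gamma\,\mathbb EJ\ge\gamma\,d(1)V$. With (13) and $d(1)\ge\Delta^2/C$, we obtain $(\mathbb EJ)^2\le C(1+\mathbb EJ)$. Hence $\mathbb EJ\le C$, which proves the first bound. The second follows from $\langle u\rangle_{K_m}\ge\Delta^2/C$. ∎

**Theorem 1.** *For either regret, Algorithm 1 satisfies the following.*

(a) *If $\mu>\mu^*$, then $\sup_n\mathcal R_n<\infty$. The reward regret is also bounded at $\mu=\mu^*$.*

(b) *If $\mu<\mu^*$, then $\mathcal R_n\le\Gamma(\theta)\log n+O(1)$.*

*Proof.* Let $\mu\ne\mu^*$. Near $\theta$, the set $\mathcal K$ is either constant or obtained by comparing finitely many continuous functions. Hence $\mathcal K(\theta')\subseteq\mathcal K(\theta)$ for $\theta'$ near $\theta$, even when there are ties. Lemma 4 gives
$$\sum_m\mathbb P(K_m\notin\mathcal K(\theta))<\infty.\tag{14}$$

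If $\mu>\mu^*$, thresholds in $\mathcal K(\theta)$ contribute zero to (11). Lemma 5 and (14) then bound the regret.

If $\mu<\mu^*$, thresholds in $\mathcal K(\theta)$ satisfy $\langle\omega\rangle_K=\Gamma\langle u\rangle_K$. By (3), (14) and Lemma 6,
$$\mathcal R_n\le\mathbb E\sum_{m\le M_n}\langle\omega\rangle_{K_m}\le\Gamma\,\mathbb E\sum_{m\le M_n}\langle u\rangle_{K_m}+O(1)\le\Gamma\log n+O(1).$$

Finally, consider reward regret at $\mu=\mu^*$. Here $g=0$, and thresholds $K\le k$ contribute zero to (11). For $\theta'$ near $\theta$ we have $\mathcal K(\theta')\subseteq\{1,\dots,k\}$. Below $\mu^*$ this is Proposition 1(b). At or above $\mu^*$ it holds because $r(0)\ge0>r(y)$ for $y\ge k$. Lemma 4 again bounds the regret. ∎

We turn to lower bounds. They apply to arbitrary policies, including those that know $\lambda$.

**Lemma 7.** *Let $\theta=(\lambda,\mu)$ and $\theta'=(\lambda,\nu)$ with $\mu<\mu^*<\nu$. Put $I_n=\mathbb E_\theta\sum_{i<n}d_\nu(Z_i)$. Every policy satisfies*
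$$C\,\frac{\mathcal R_n(\theta)}{\omega(0)}+\mathbb E_{\theta'}W_n\ge\frac n4\,e^{-I_n}.\tag{15}$$

*Proof.* By the chain rule, $I_n$ is the divergence between the two laws of $\mathcal H_n$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2) states that $\mathbb P_\theta(E^c)+\mathbb P_{\theta'}(E)\ge e^{-I_n}/2$ for every event $E$ determined by $\mathcal H_n$. Taking $E=\{W_n\ge n/2\}$ and using Markov's inequality gives
$$\mathbb E_\theta(n-W_n)+\mathbb E_{\theta'}W_n\ge\frac n4\,e^{-I_n}.$$
An arrival counted by $n-W_n$ is either admitted or occurs during the sojourn of an earlier job. A job's sojourn is independent of later arrivals. Hence
$$\mathbb E_\theta(n-W_n)\le\mathbb E_\theta\sum_{i<n}A_i\big(1+\lambda\sigma(X_i)/\mu\big),$$
and (3) completes the proof. ∎

**Theorem 2.** *Fix $\theta=(\lambda,\mu)$ with $\mu<\mu^*$, either regret, and any policy.*

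(a) *Suppose the policy is consistent, meaning that $\mathcal R_n(\lambda,\nu)=o(n^\alpha)$ for all $\nu>\mu^*$ and $\alpha>0$. Then*
$$\liminf_{n\to\infty}\frac{\mathcal R_n(\theta)}{\log n}\ge\Gamma(\theta).$$

(b) *Suppose there are $D,\beta>0$ with $\mathbb E_{(\lambda,\nu)}W_n\le D(\nu-\mu^*)^{-\beta}$ for all $n$ and all $\nu\in(\mu^*,\mu^*+1]$. Then*
$$\mathcal R_n(\theta)\ge\Gamma(\theta)\log n-O(\log\log n).$$

*Proof.* Apply Lemma 3 to $\varphi=u_\nu-\omega/\Gamma_\nu$. By (6), its maximal gain is zero. Lemma 2(b), (3) and (9) give
$$I_n\le\mathcal R_n(\theta)/\Gamma_\nu+O(1),\tag{16}$$
uniformly for $\nu\in(\mu^*,\mu^*+1]$. Each $d_\nu(z)$ is finite and convex in $\nu$, hence locally Lipschitz. Thus $\Gamma_\nu=\Gamma+O(\nu-\mu^*)$.

It suffices to consider those $n$ with $\mathcal R_n(\theta)\le\Gamma\log n$. For (a), fix $\nu$. By (10) and consistency, the left side of (15) is at most $n^{o(1)}$. So $I_n\ge(1-o(1))\log n$. Apply (16) and let $\nu\downarrow\mu^*$.

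For (b), take $\nu=\mu^*+1/\log n$. The left side of (15) is then at most a power of $\log n$, so $I_n\ge\log n-O(\log\log n)$. Apply (16) with $\Gamma_\nu=\Gamma+O(1/\log n)$. ∎

By Lemma 5, Algorithm 1 satisfies the hypothesis of (b) with $\beta=2$. Below $\mu^*$ its regret therefore obeys
$$\Gamma\log n-O(\log\log n)\le\mathcal R_n\le\Gamma\log n+O(1).$$

#### 3.2.2. Finite-time Performance Analysis

The remainders above depend on $\theta$. The next bounds hold uniformly, including near $\mu^*$ and near ties between thresholds.

**Theorem 3.** *For all $\theta\in\Theta$ and $n\ge1$, Algorithm 1, run for the respective regret, satisfies:*

(a) *$\mathcal R_n^{\rm d}\le C\Delta^{-2}$ if $\mu>\mu^*$, and $\mathcal R_n^{\rm d}\le C\Delta^{-2}\log(e+n\Delta^2)$ if $\mu<\mu^*$;*

(b) *$\mathcal R_n^{\rm r}\le C\sqrt n$.*

*Proof.* (a) Let $\mu>\mu^*$. For $m\ge2$, the event $K_m\ne B$ requires $\hat\mu_{m-1}<\mu^*$. Lemma 4 gives $\sum_m\mathbb P(K_m\ne B)\le C/\Delta^2$. Now use (11) and Lemma 5. For $\mu<\mu^*$, we have $\mathcal R_n^{\rm d}\le C\,\mathbb EM_n$, and Lemma 6 applies.

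(b) If $\mu\le\mu^*$, then $g=0$. Otherwise $g\le r(0)\le R\Delta$, so
$$g\,\mathbb EW_n\le R\Delta\min(n,10/\Delta^2)\le C\sqrt n.$$

Let $f_K(\theta)=gL_K-\langle r\rangle_K$. These functions are Lipschitz on a compact neighborhood $\Theta^+\subset(0,\infty)^2$ of $\Theta$. Take $\theta'=(\lambda',\mu')\in\Theta^+$ and $K\in\mathcal K(\theta')$. If $\mu'\ge\mu^*$, then $f_K(\theta')=0$. If $\mu'<\mu^*$, compare $K$ with threshold $1$ in (6) and use Lemma 2(c). With all quantities evaluated at $\theta'$,
$$f_K(\theta')=\langle\omega\rangle_K\le\omega(0)\,\frac{\langle u\rangle_K}{u(0)}\le C(\mu^*-\mu').$$
Consequently, for $m\ge2$,
$$f_{K_m}(\theta)\le C\min(1,|\hat\theta_{m-1}-\theta|)+C(\mu^*-\mu)^+.$$
This also holds when $\hat\theta_{m-1}\notin\Theta^+$, since $f_K(\theta)\le C$.

By Lemma 4, the first term has mean at most $C/\sqrt m$. Its sum over $m\le n$ is at most $C\sqrt n$. The second term is present only if $\mu<\mu^*$. By Lemma 6, its contribution to (11) is at most
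$$C\Delta\min\{n,\ \Delta^{-2}\log(e+n\Delta^2)\}\le C\sqrt n.\qquad∎$$

**Theorem 4.** *Fix $\lambda$, and let $\theta_\pm=(\lambda,(1\pm\Delta)\mu^*)$ with $0<\Delta\le1/2$.*

(a) *For each $D>0$ there is $C_D$ such that, if $n\Delta^2\ge C_D$, every policy with $\mathcal R_n^{\rm d}(\theta_+)\le D\Delta^{-2}$ has*
$$\mathcal R_n^{\rm d}(\theta_-)\ge\frac{\log(n\Delta^2)}{C_D\,\Delta^2}.$$

(b) *If $\Delta=n^{-1/2}$, every policy has $\max_\pm\mathcal R_n^{\rm r}(\theta_\pm)\ge\sqrt n/C-C$.*

*Proof.* Use Lemma 7 with $\theta=\theta_-$ and $\theta'=\theta_+$. Here $\kappa_\nu\le C\Delta^2$.

(a) Put $v=\Delta^2\mathcal R_n^{\rm d}(\theta_-)$. Lemma 2(b) gives $I_n\le Cv$, and (10) gives $\mathbb E_{\theta_+}W_n\le C(D+1)\Delta^{-2}$. Then (15) yields $C(v+D+1)e^{Cv}\ge n\Delta^2$, which implies the claim.

(b) Lemma 2(b) gives $I_n\le C$. Both $\omega(0)$ at $\theta_-$ and $g$ at $\theta_+$ are at least $\Delta/C$. By (10) and (15),
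$$\mathcal R^{\rm r}_n(\theta_-)+\mathcal R^{\rm r}_n(\theta_+)+C\ge n\Delta/C.\qquad∎$$

## 4. Multi-server Queueing Model with an Unbounded Waiting Room

Now let $N=\infty$ and consider reward regret. No stability assumption is made. Define $\Gamma_\nu$ and $\mathcal K$ by optimizing over all $K\ge1$. We make one change to Algorithm 1: in cycle $m$, the optimization that selects $K_m$ is restricted to
$$1\le K\le B_m:=k+\lfloor\log m\rfloor.$$

**Lemma 8.** *Let $\theta$ and $\nu\ge\mu^*$ range over compact sets. There is a finite $K_0$ such that $\mathcal K(\theta)\subseteq\{1,\dots,K_0\}$ and $r(y)<0$ for $y\ge K_0$. If $\mu<\mu^*$, the minimizers in (6) are also at most $K_0$, and $u_\nu(y)<\omega(y)/\Gamma_\nu$ for $y\ge K_0$.*

*Proof.* We have $r(y)\to-\infty$ uniformly. For $\mu<\mu^*$, (3) gives $\omega(y)/\omega(0)\ge(y+1)/k$, while Lemma 2(c) gives $u_\nu(y)/u_\nu(0)\le C$. Choose $K_0$ so that, for $y\ge K_0$, both $r(y)<0$ and $\omega(y)/\omega(0)>u_\nu(y)/u_\nu(0)$.

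If $\mu\ge\mu^*$ and $K>K_0$, then
$$\langle r\rangle_K/L_K<\max\{0,\ \langle r\rangle_{K_0}/L_{K_0}\}.$$
Threshold $1$ has nonnegative gain, so $K$ is not optimal.

If $\mu<\mu^*$, let $\Gamma'$ be the minimum in (6) over $K\le K_0$. Since $\Gamma'\le\omega(0)/u_\nu(0)$, we have $\omega(y)-\Gamma'u_\nu(y)>0$ for $y\ge K_0$. Thus $\langle\omega-\Gamma'u_\nu\rangle_K>0$ for $K>K_0$, and $\Gamma'=\Gamma_\nu$. ∎

**Theorem 5.** *For reward regret with $N=\infty$, Theorems 1, 2, 3(b) and 4(b) hold, with the modified algorithm in the upper bounds.*

*Proof.* Lemmas 1, 2, 4, 5 and 7 and Proposition 1(b) do not use finite capacity. By Lemma 8, Lemma 3 applies with a finite $K_0$ to both $r$ and $u_\nu-\omega/\Gamma_\nu$. So (10), (11) and (16) remain valid. Also, $\Gamma_\nu$ is locally a minimum of finitely many ratios. The lower bounds follow unchanged.

For the upper bounds, choose $K_0$ for a compact neighborhood $\Theta^+$ of $\Theta$. Call cycle $m$ *regular* if $m\ge2$, $B_m\ge K_0$ and $\hat\theta_{m-1}\in\Theta^+$. This is determined at the start of the cycle. A regular cycle has $K_m=\min\mathcal K(\hat\theta_{m-1})\le K_0$, so the per-cycle estimates of Section 3 apply to it.

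By Lemma 4, cycle $m$ is irregular with probability at most $Ce^{-m/C}$. By (1) and (12), the quantities $L_K$, $\langle|r|\rangle_K$ and $\mathbb E\tau^2$ of a $K$-cycle are at most $C^K$. Since $C^{B_m}$ grows polynomially in $m$,
$$\sum_mC^{B_m}\,\mathbb P(\text{cycle $m$ is irregular})$$
is bounded uniformly on $\Theta$. Irregular cycles therefore add at most a constant to (11) and to $\mathbb E\sum_{m\le M_n}\langle\omega\rangle_{K_m}$.

In Lemma 6, a uniform bound on the thresholds is used only to prove (13). Bounding $(\zeta_m^+)^2$ by $(k\mu^*\tau_m)^2$ on irregular cycles gives $\mathbb EJ^2\le C\Delta^2V+C$ instead. This still implies $(\mathbb EJ)^2\le C(1+\mathbb EJ)$, so Lemma 6 holds. The proofs of Theorems 1 and 3(b) now apply to the regular cycles. ∎

## 5. Conclusions and Future Work

Observing an $M/M/k/k+N$ queue only at arrivals suffices to learn its optimal admission threshold. The regret is bounded whenever admitting is profitable. Otherwise its optimal growth is $\Gamma\log n$, where $\Gamma$ is the least cost of information over all thresholds.

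Several questions remain open. Our upper and lower bounds differ by $O(\log\log n)$, and we have not determined the second-order term. The constants in Theorem 3 are not optimized and may grow quickly with the capacity. We do not know whether $K=B$ always minimizes (6) for decision regret. Finally, the analysis uses exponential service times, without which the occupancy is no longer a Markov state.

## Appendix A. Supporting Proofs

### A.1. Proof of Lemma 2

(a) Suppose the death process is observed throughout $[0,t]$. Let $Q$ be its number of jumps, and let $E$ be the integral of its number of busy servers. The log-likelihood ratio of $\mu$ against $\nu$ is $Q\log(\mu/\nu)+(\nu-\mu)E$. Since $\mathbb EQ=\mu\,\mathbb EE$, its mean is $\kappa_\nu\mathbb EQ\le k\mu\kappa_\nu t$.

The endpoint is a function of the path. The data-processing inequality therefore gives
$$d_\nu(z)\le\kappa_\nu\,\mathbb E[Z_i-X_{i+1}\mid Z_i=z]\le k\mu\kappa_\nu/\lambda.\tag{17}$$
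The bound $k\mu\kappa_\nu t$ also gives continuity, by dominated convergence. Convexity follows from Lemma 1.

(b) Define
$$U(z)=d_\nu(z)+\sum_{x=1}^z\frac{\lambda\,d_\nu(x)}{\mu a_x}\ge0.$$
Then $U(0)=0$ and $U(y+1)-U(y)=u_\nu(y)$. Recursion (4) shows that $PU=U-d_\nu$. Hence
$$\mathbb E\sum_{i<n}d_\nu(Z_i)=\mathbb E\sum_{i<n}\big(U(Z_i)-U(X_{i+1})\big)=\mathbb E\sum_{i<n}A_iu_\nu(X_i)-\mathbb EU(X_n).$$
This gives the first bound. The second follows from (17), because departures cannot outnumber admissions.

(c) The expected sum over a $K$-cycle is
$$\sum_{y<K}w_yd_\nu(y+1)+w_Kd_\nu(K),\tag{18}$$
which equals $\langle u_\nu\rangle_K$ by (1) and (5). It is at least $d_\nu(1)$. It is at most $\kappa_\nu\langle1\rangle_K$ by (17).

Discarding the inter-arrival time and applying Pinsker's inequality gives
$$d_\nu(1)\ge2\Big(\frac\mu{\lambda+\mu}-\frac\nu{\lambda+\nu}\Big)^2\ge\frac{(\nu-\mu)^2}C.$$
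Finally, (17) gives $u_\nu(y)\le C\kappa_\nu\le C(\nu-\mu)^2\le Cu_\nu(0)$. ∎

### A.2. Proof of Lemma 4

Every cycle starts with exactly one job. The pairs $(T'_j,\xi_j)$ are therefore i.i.d., with $T'_j$ exponential of rate $\lambda$ and $\mathbb E\xi_j=\mu/(\lambda+\mu)$.

The map $(t,v)\mapsto(1/t,\ v/(t(1-v)))$ sends their means to $\theta$. It is Lipschitz on a fixed neighborhood of the means corresponding to $\Theta$. It sends $\big(m^{-1}\sum T'_j,\ (1+\sum\xi_j)/(m+2)\big)$ to $\hat\theta_m$, and the second coordinate of this point is within $1/m$ of $m^{-1}\sum\xi_j$.

For $x\ge C/m$, an error larger than $x$ thus forces one of the two sample means to deviate by at least $x/C$. Bernstein's and Hoeffding's inequalities give the claim. For $x<C/m$, it holds after enlarging the constant. ∎

### A.3. Proof of Proposition 1

(a) For $z\le k$ the transition law is binomial, so $d(z)=z\,d(1)$. Hence $u(y)=u(0)$ and $\omega(y)=\omega(0)$ for $y<k$. This gives the ratio for $K\le k$ and the upper bound. The lower bound follows from Lemma 2(c).

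For $z=1$, the path likelihood ratio in Appendix A.1 depends on the departure epoch, which the endpoint does not determine. The first inequality in (17) is then strict. It reads $d(1)<\kappa\mu/(\lambda+\mu)$, that is, $u(0)<\kappa$.

(b) For $y\ge k$ we have $\omega(y)/\omega(0)\ge1+1/(k\Delta)$ and $u(y)/u(0)\le C$. For small $\Delta$, the quantity $\langle\omega-\omega(0)u/u(0)\rangle_K$ is therefore zero for $K\le k$ and positive for $K>k$.

(c) Under threshold $B$ and service rate $\nu$, the mean sojourn time of an admitted job is $\langle\sigma\rangle_B/(\nu\langle1\rangle_B)$, with the weights evaluated at $\nu$. It is nondecreasing in $B$. Its limit is infinite if $k\nu\le\lambda$, and is below $R/c$ for large $\nu$. Hence $\mu^*$ is nondecreasing in $N$, bounded, and eventually larger than $\mu$.

Fix $\nu$. Starting from $z>k$ jobs, the number of departures in time $t$, truncated at $z-k$, has the law of a Poisson variable of mean $k\mu t$ truncated at $z-k$. As $z\to\infty$, the divergences of these truncated laws increase to the Poisson divergence $k\mu\kappa_\nu t$. Data processing, monotone convergence and (17) give $d_\nu(z)\to k\mu\kappa_\nu/\lambda$.

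Since $\lambda\ge k\mu$, we have $L_B\to\infty$. By (18) and (2),
$$\langle u_\nu\rangle_B/L_B\to k\mu\kappa_\nu/\lambda,\qquad\langle1\rangle_B/L_B\to k\mu/\lambda.$$
Thus $\langle u_\nu\rangle_B/\langle1\rangle_B\to\kappa_\nu$. These functions are convex in $\nu$, so the convergence is locally uniform and we may take $\nu=\mu^*$. The claim follows from $1/\kappa\le\Gamma\le\langle1\rangle_B/\langle u\rangle_B$. ∎

## References

Adler S, Moharrami M, Subramanian VG (2022) Learning to admit optimally in an $M/M/k/k+N$ queueing system with unknown service rate. arXiv:2202.02419.

Agrawal R, Teneketzis D, Anantharam V (1989) Asymptotically efficient adaptive allocation schemes for controlled Markov chains: Finite parameter space. *IEEE Trans. Automat. Control* 34(12).

Boone V (2025) Asymptotically optimal regret in communicating Markov decision processes. arXiv:2505.18064.

Boone V, Maillard OA (2025) The regret lower bound for communicating Markov decision processes. arXiv:2501.13013.

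Bubeck S, Perchet V, Rigollet P (2013) Bounded regret in stochastic multi-armed bandits. *Proc. COLT*.

Burnetas AN, Katehakis MN (1997) Optimal adaptive policies for Markov decision processes. *Math. Oper. Res.* 22(1).

Cohen A, Subramanian V, Zhang Y (2024) Learning-based optimal admission control in a single-server queuing system. *Stochastic Systems* 14(1).

Garivier A, Ménard P, Stoltz G (2019) Explore first, exploit next: The true shape of regret in bandit problems. *Math. Oper. Res.* 44(2).

Graves TL, Lai TL (1997) Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* 35(3).

Knudsen NC (1972) Individual and social optimization in a multiserver queue with a general cost-benefit structure. *Econometrica* 40(3).

Lai TL (1987) Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.* 15(3).

Lai TL, Robbins H (1985) Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6(1).

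Lattimore T, Munos R (2014) Bounded regret for finite-armed structured bandits. *Proc. NeurIPS*.

Lattimore T, Szepesvári C (2020) *Bandit Algorithms*. Cambridge University Press.

Lorden G (1970) On excess over the boundary. *Ann. Math. Statist.* 41(2).

Mandl P (1974) Estimation and control in Markov chains. *Adv. Appl. Probab.* 6(1).

Naor P (1969) The regulation of queue size by levying tolls. *Econometrica* 37(1).

Prékopa A (1973) On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Robbins H (1970) Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41(5).

Singh S, Shekhar S, Subramanian VG (2026) Learning-based optimal admission control for Erlang-B queuing systems. *Proc. UAI*, PMLR 337:6410–6444.

Weber L, Bušić A, Zhu J (2024) Reinforcement learning and regret bounds for admission control. *Proc. ICML*, PMLR 235:52403–52427.
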